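# Rank-One Approximation in $\ell_1$ for Tensors of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn a distribution from untrusted batches, Qiao and Valiant approximate a specially structured tensor by a rank-one tensor in entrywise $\ell_1$ distance. We ask how much of that structure is needed, and show that none is. For every real tensor, a rank-one tensor whose $\ell_1$ error is within a factor $1+\epsilon$ of optimal can be found deterministically in time $N^{\mathrm{poly}(1/\epsilon)}$. Here $N$ is the size of the sparse input, and the exponent does not depend on the order. The same holds for the closest product distribution and the closest i.i.d. distribution in total variation. We also obtain an absolute constant factor in linear time. For a distribution, that algorithm draws one sample and multiplies together the conditional marginals along it. By comparison, the product of the ordinary marginals can lose a factor linear in the order.

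## 1 Introduction

Suppose that each of many users submits a sequence of $k$ symbols, and that we tabulate how often each sequence occurs. We would like to explain as much of this table as possible by a model in which the $k$ symbols are independent. The textbook answer is to multiply the $k$ marginals, but this answer is fragile. A small group of unusual users can shift every marginal at once, and the $k$ shifts accumulate. The robust answer is the product distribution closest to the table in total variation. Finding it is a nonconvex problem: rank-one approximation of a tensor of order $k$ in the entrywise $\ell_1$ norm.

Qiao and Valiant [QV18] met this problem when learning from untrusted batches. Up to sampling error, their tensor has the form $(1-\epsilon)p^{\otimes k}+\epsilon B$, where $B$ is nonnegative and $\epsilon$ is small. Their procedure $\mathsf{DistSet}$ lists the marginals of all recursive slices of the tensor, and one vector $q$ on this list gives an approximation $q^{\otimes k}$ with error $O(\epsilon)$. They attribute this success to the structure of their instances, and contrast it with the hardness of tensor approximation in general.

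Their error bound has the unusual feature that it does not deteriorate with $k$. This suggests a question. *Can every tensor be efficiently approximated in $\ell_1$ by a rank-one tensor, with a guarantee independent of its order?* We show that it can, and that the approximation factor can be any constant larger than one.

### 1.1 Summary of Results

The input is a real tensor $A$ indexed by $[n]^k$, given as the list of its $s$ nonzero entries. Let $N=k(s+n)$, which may be exponentially smaller than $n^k$. We consider three classes of approximations:

- $\mathcal R$, all tensors $p_1\otimes\cdots\otimes p_k$ with $p_i\in\mathbb R^n$;
- $\mathcal P$, the product distributions on $[n]^k$;
- $\mathcal I$, the i.i.d. distributions $p^{\otimes k}$.

For $\mathcal R$ the tensor $A$ is arbitrary. For $\mathcal P$ and $\mathcal I$ it is an arbitrary probability tensor. For the class $\mathcal C$ under discussion, let $\mathrm{opt}=\min_{P\in\mathcal C}\|A-P\|_1$.

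**Theorem 1.1.** *For each $\mathcal C\in\{\mathcal R,\mathcal P,\mathcal I\}$, there is a deterministic algorithm that, given $A$ and $\epsilon\in(0,1)$, runs in time $N^{\mathrm{poly}(1/\epsilon)}$ and returns $P\in\mathcal C$ with*
$$\|A-P\|_1\le(1+\epsilon)\,\mathrm{opt}.$$
*The polynomial in the exponent does not depend on $k$.*

Exact optimization over $\mathcal R$ is NP-hard already for $k=2$ [GV18]. To our knowledge, no approximation scheme was known for $\mathcal R$ even at $k=3$, and no constant factor independent of $k$ was known.

The starting point is a property of the recursion tree of $\mathsf{DistSet}$: a single random branch is enough, for any input distribution. For a probability tensor $A$ and a point $x$ in its support, let $a_i^x$ be the conditional distribution of the $i$th symbol given that the earlier symbols are $x_1,\dots,x_{i-1}$. Define
$$Q_x=a_1^x\otimes\cdots\otimes a_k^x,\qquad \bar a^x=\frac1k\sum_{i=1}^k a_i^x .$$
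We write $\Delta$ for total variation distance.

**Theorem 1.2.** *Let $A$ be any distribution on $[n]^k$, and let $X\sim A$. For every product distribution $P$ and every $t>0$,*
$$\Pr\big[\Delta(Q_X,P)>t\big]\le \frac{27\,\Delta(A,P)}{t}.$$
*If $P\in\mathcal I$, the same bound holds with $(\bar a^X)^{\otimes k}$ in place of $Q_X$.*

Thus, with probability at least $1/2$, $Q_X$ is a $55$-approximation to the closest product distribution. If $A$ is an autoregressive model, one obtains $Q_X$ by generating one sequence and recording the next-symbol distributions used along the way. The tail $1/t$ is optimal, and the corresponding bound in expectation is false (Proposition 2.1).

**Theorem 1.3.** *There is an absolute constant $C$ such that, for each of the three classes:*

1. *A randomized algorithm using $O(N)$ arithmetic operations achieves error at most $C\cdot\mathrm{opt}$ with probability at least $1/2$.*
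2. *A deterministic polynomial-time algorithm achieves error at most $\mathrm{opt}+C\cdot\mathrm{opt}^2/\|A\|_1$.*

To see the difficulty in Theorem 1.1, imagine applying a matrix approximation scheme to one mode at a time. The losses accumulate over the $k$ modes. Even if each step could be made nearly lossless, it would need accuracy $\epsilon/k$, which puts $k$ in the exponent.

We instead treat two regimes separately. When $\mathrm{opt}$ is small, Theorem 1.2 locates the optimum up to distance $O(\mathrm{opt})$. At that scale, the rank-one tensors agree with their tangent space up to $O(\mathrm{opt}^2)$, uniformly in $k$, so one convex program suffices.

When $\mathrm{opt}$ is large, an additive approximation suffices. For this we embed $\ell_1$ into squared Euclidean distance by a map that *preserves rank one*. After the embedding, the objective is essentially determined by a bounded number of rank-one tests, and dynamic programming searches over their values.

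### 1.2 Related Work

**Untrusted Batches.** Chen, Li and Moitra [CLM20] and Jain and Orlitsky [JO20] gave much faster algorithms for the statistical problem of [QV18]. Their guarantees assume that most batches come from (nearly) one i.i.d. source. We concentrate on the tensor problem, with no assumption on the input.

**Low Rank Approximation in $\ell_1$.** Ban et al. [BBB+19] gave an approximation scheme for matrices and constant rank, and theirs is the closest result to Theorem 1.1. Anderson, Bakshi and Hopkins [ABH26] treat matrices in $\ell_p$ for even $p>2$; like us, they refine a constant-factor solution by convex programming. For tensors, Song, Woodruff and Zhong [SWZ19] obtain relative error $1+\epsilon$ in Frobenius norm, but only larger factors in entrywise $\ell_1$. For probability tensors, the triangle inequality shows that the product of the marginals is a $(k+1)$-approximation.

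**Total Variation and Product Measures.** The usual chain rule bounds total variation by a sum of $k$ conditional distances (see, e.g., [BC18]). Theorem 1.2 goes in the other direction and has no loss in $k$. Its proof adapts the stopping arguments behind the weak-type martingale inequalities of Burkholder [Bur66] and Gundy [Gun68]. The distribution $Q_X$ is the conditional law of the decoupled tangent sequence of $X$ [dlPG99].

Splitting a perturbation into an $\ell_1$ part and an $\ell_2$ part is familiar from sums of independent variables [JS89]. For the distance between two *given* product measures, linearization is used in [AKVZ26], and the effect of averaging the factors is studied in [Kon26].

**Euclidean Tools.** The embedding in Section 5 is a known Fourier representation of the intersection kernel [Fug05, VZ12]. We combine it with weak regularity [FK99, dlVKKV05] and a trimmed dynamic program in the style of [IK75].

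We also need an additive approximation of the tensor spectral norm. Closely related problems are solved in [BBK+25, BHN26, BM26]. In particular, [BHN26] combines spectral truncation on blocks of modes with a routine for nearly rank-one inputs. Appendix B has the same outline and proves the deterministic, classical version that we require.

### 1.3 Future directions and discussion

**Faster schemes.** We have not optimized the exponent in Theorem 1.1, and the scheme is not practical. Is time $f(\epsilon)\,\mathrm{poly}(N)$ possible? By Theorem 1.3, it would suffice to achieve additive error $\epsilon\|A\|_1$ in that time.

**Higher rank.** Our embedding respects products but not sums, so it does not preserve rank two. We do not know whether the closest mixture of two product distributions admits an analogous scheme.

### 1.4 Organization of Paper

Section 2 gives two lower bound examples. Section 3 proves Theorem 1.2 and the first part of Theorem 1.3, and Section 4 proves the second part. Section 5 proves Theorem 1.1, using three lemmas whose proofs appear in the appendices.

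### 1.5 Notation

We scale the input so that $\|A\|_1=1$. Absolute values, signs and products of tensors of the same shape are taken entrywise. For $Q=\bigotimes_i q_i$, let $Q_{-i}=\bigotimes_{j\ne i}q_j$. The index $(x_{-i},y)$ is $x$ with its $i$th symbol replaced by $y$. A *sign tensor* is $\bigotimes_i\sigma_i$ with $\sigma_i\in\{\pm1\}^n$. Inner products are conjugate-linear in the first argument, and $\|\cdot\|$ is the entrywise Euclidean norm.

Inputs are rational. We count arithmetic operations, and treat elementary functions and eigendecompositions as exact. The time for the convex program in Section 4 is also polynomial in the bit length of the input, a factor we suppress. The error of any candidate $P=\bigotimes_i p_i$ can be computed in $O(N)$ operations, since
$$\|A-P\|_1=\prod_i\|p_i\|_1+\sum_{x\in\operatorname{supp}A}\big(|A(x)-P(x)|-|P(x)|\big).$$

Let $\chi^2(r\|q)=\sum_y (r(y)-q(y))^2/q(y)$, where $0/0=0$ and $c/0=\infty$ for $c>0$. A sequence of real vectors $(p_i)$ is **$t$-near** a sequence of probability vectors $(q_i)$ if there are probability vectors $r_i$ with
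$$\sum_i\|p_i-r_i\|_1\le t,\qquad \sum_i\chi^2(r_i\|q_i)\le t^2. \tag{1}$$
KL divergence is additive over products and is at most $\chi^2$. Pinsker's inequality therefore gives
$$\Big\|\bigotimes_{i\in S}r_i-\bigotimes_{i\in S}q_i\Big\|_1\le\sqrt2\,t\qquad\text{for every }S\subseteq[k]. \tag{2}$$

## 2 Lower Bounds for Products of Marginals

The first example below shows why we condition. The second shows why Theorem 1.2 is stated as a tail bound.

**Proposition 2.1.** *Let $n=2$ and $\delta\in(0,1)$.*

1. *Some distribution within total variation distance $\delta$ of $\mathcal I$ is at distance at least $(1-\delta)-(1-\delta)^k$ from the product of its marginals. As $\delta\to0$, this is $(k-1-o(1))\delta$.*
2. *Let $U$ be uniform on $[2]^k$. Some $A$ with $\Delta(A,U)\le\delta$ satisfies $\Pr[\Delta(Q_X,U)\ge 2^j\delta/4]\ge2^{-j}$ for all $0\le j<k$ with $2^j\delta\le1$. Hence $\mathbb E\,\Delta(Q_X,U)=\Omega(\delta\min\{k,\log(1/\delta)\})$.*

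*Proof.* For the first part, take $(1-\delta)e_1^{\otimes k}+\delta e_2^{\otimes k}$ and compare the probabilities of $(1,\dots,1)$.

For the second, take $A=(1-\delta)U+\delta e_1^{\otimes k}$. The prefix consisting of $j$ ones has probability $m\in[2^{-j},2^{1-j}]$. Given this prefix, the next symbol is $1$ with probability $\frac12+\frac{\delta}{2m}\ge\frac12+2^j\delta/4$. ∎

## 3 A Linear-Time Algorithm

### 3.1 Following one branch

We prove a stronger form of Theorem 1.2, which we will use again in Section 4.

**Lemma 3.1.** *Let $A$ be a distribution, $P=\bigotimes_i p_i$ a product distribution, and $t\in(0,1]$. For $X\sim A$, the sequence $(a_i^X)$ is $t$-near $(p_i)$ except with probability at most $21\,\Delta(A,P)/t$.*

*Proof.* Let $\delta=\Delta(A,P)$ and $\lambda=t/5$. Assume first that $P$ has full support. For a prefix $h$, let $A(h)$ and $P(h)$ be its probabilities, and let $L(h)=A(h)/P(h)$.

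**Stopping.** Call $h$ *live* if $|L(h')-1|\le\lambda$ for every prefix $h'$ of $h$, including $h$ itself. Call $h$ *stopped* if its parent is live and it is not. Let $F$ consist of the stopped prefixes and the live strings of length $k$. Every string has exactly one prefix in $F$, so
$$\sum_{h\in F}P(h)\,|L(h)-1|\le2\delta. \tag{3}$$
A stopped $h$ satisfies $L(h)\le(1+1/\lambda)|L(h)-1|$. Hence $X$ has a stopped prefix with probability at most $2\delta(1+1/\lambda)\le12\delta/t$.

**Splitting a conditional marginal.** Let $h$ be live and of length $i-1<k$. The conditional distribution of the next symbol is $a_h=p_i\cdot(1+f)$, where $f(y)=L(hy)/L(h)-1$. Note that $\mathbb E_{p_i}f=0$. Let $G=\{y:hy\text{ is live}\}$, and define
$$r_h=p_i\cdot\big(1+f\mathbf 1_G-\mathbb E_{p_i}[f\mathbf 1_G]\big).$$
On $G$ we have $|f|\le2\lambda/(1-\lambda)\le1/2$, so $r_h$ is a probability vector. Moreover,
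$$\|a_h-r_h\|_1\le2\,\mathbb E_{p_i}\big[|f|\mathbf 1_{G^c}\big],\qquad \chi^2(r_h\|p_i)\le\mathbb E_{p_i}\big[f^2\mathbf 1_G\big].$$
Below, $\sum_h$ ranges over live prefixes of length less than $k$.

**The $\ell_1$ part.** If $hy$ is stopped, then $|L(hy)-L(h)|\le2|L(hy)-1|$. By (3),
$$\sum_hA(h)\|a_h-r_h\|_1\le2\sum_{hy\text{ stopped}}P(hy)\,|L(hy)-L(h)|\le8\delta. \tag{4}$$

**The $\chi^2$ part.** Let $H(u)=(u-1)^2$ when $|u-1|\le\lambda$, and $H(u)=2\lambda|u-1|-\lambda^2$ otherwise. This function is convex and differentiable, and $H(u)\le2\lambda|u-1|$. The quantity
$$H(L(hy))-H(L(h))-H'(L(h))\,(L(hy)-L(h))$$
is always nonnegative, and equals $(L(hy)-L(h))^2$ if $hy$ is live. Multiply it by $P(hy)$ and sum over $h$ and $y$. The linear terms vanish and the remaining terms telescope, giving
$$\sum_{hy\text{ live}}P(hy)(L(hy)-L(h))^2\le\sum_{h\in F}P(h)H(L(h))\le4\lambda\delta.$$
Since $L(h)\ge4/5$ on live prefixes,
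$$\sum_hA(h)\,\chi^2(r_h\|p_{|h|+1})\le5\lambda\delta=t\delta. \tag{5}$$

The left sides of (4) and (5) are the expectations of the two sums in (1), taken over the live prefixes of $X$. By Markov's inequality, these sums exceed $t$ and $t^2$ with probabilities at most $8\delta/t$ and $\delta/t$ respectively. Adding the stopping probability gives $21\delta/t$.

**General $P$.** Take product distributions of full support converging to $P$. Along a subsequence, the set of $x$ for which nearness holds is constant, and the witnesses $r_i$ converge for each such $x$. Since $\chi^2$ is lower semicontinuous, nearness holds in the limit. ∎

*Proof of Theorem 1.2.* We may assume $t\le1$. If $(a_i^X)$ is $0.8t$-near $(p_i)$, then (1) and (2) give
$$\Delta(Q_X,P)\le\tfrac12(1+\sqrt2)(0.8t)\le t.$$
By Lemma 3.1, the failure probability is at most $21\Delta(A,P)/(0.8t)\le27\Delta(A,P)/t$.

If all the $p_i$ are equal, replace each $a_i^X$ by $\bar a^X$ and each $r_i$ by the average of the $r_i$. By convexity, neither sum in (1) increases. ∎

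### 3.2 Recovering the signs

For a real tensor, we apply Theorem 1.2 to the distribution $|A|$. We then recover the signs by comparing parallel slices.

> **Algorithm 1: $\mathsf{Signs}(A,Q,z)$**
>
> **Input:** A tensor $A$, a product distribution $Q$, and $z\in[n]^k$.
>
> 1. For each $i\in[k]$ and $y\in[n]$, let $\tau_i(y)$ be the sign of the following sum, with ties broken toward $+1$:
> $$\sum_{x_{-i}}Q_{-i}(x_{-i})\,\operatorname{sgn}A(x_{-i},y)\,\operatorname{sgn}A(x_{-i},z_i).$$
> 2. Return $\tau=\bigotimes_i\tau_i$.

**Lemma 3.2.** *Suppose that $\|A-\sigma Q\|_1\le\beta\le1/132$ for some sign tensor $\sigma$, and let $Z\sim|A|$. With probability at least $3/4$, the output $\tau$ of $\mathsf{Signs}(A,Q,Z)$ satisfies $\min_\pm\|A\pm\tau Q\|_1\le65\beta$.*

*Proof.* Let $E=\{x:\operatorname{sgn}A(x)\ne\sigma(x)\}$. On $E$ we have $|A-\sigma Q|\ge Q$, so $Q(E)\le\beta$. Call a pair $(i,y)$ *bad* if $Q_{-i}\{x_{-i}:(x_{-i},y)\in E\}\ge1/4$. Let $B(x)$ count the bad pairs $(i,x_i)$, and let $\mu=\mathbb E_QB$.

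Under $Q$, the variable $B$ is a sum of independent indicators. By Cauchy–Schwarz,
$$\mu/4\le\mathbb E_Q[B\mathbf 1_E]\le\sqrt{\beta(\mu+\mu^2)}.$$
Thus $\mu\le16\beta(1+\mu)$, and so $\mu\le32\beta$. Since $\||A|-Q\|_1\le\beta$, we get $\Pr[B(Z)>0]\le33\beta\le1/4$.

Suppose that $B(Z)=0$. If $(i,y)$ is not bad, then more than half of the weight in its sum votes for $\sigma_i(y)\sigma_i(Z_i)$. Hence $\tau(x)=\sigma(x)\sigma(Z)$ whenever $B(x)=0$. It follows that $\|\sigma(Z)\tau Q-\sigma Q\|_1\le2\mu\le64\beta$. ∎

*Proof of Theorem 1.3, part 1.* For $\mathcal P$ and $\mathcal I$, use Theorem 1.2. Each conditional marginal takes $O(s+n)$ operations.

For $\mathcal R$, draw independent $X,Z\sim|A|$. Form $Q=Q_X$ from $|A|$, compute $\tau=\mathsf{Signs}(A,Q,Z)$, and return the better of $\pm\tau Q$. The error is always at most $2$, so we may assume that $218\,\mathrm{opt}\le1/132$.

Normalizing an optimal tensor gives a sign tensor $\sigma$ and a product distribution $P$ with $\|A-\sigma P\|_1\le2\,\mathrm{opt}$. In particular, $\Delta(|A|,P)\le\mathrm{opt}$. By Theorem 1.2, with probability at least $3/4$ we have $\|Q-P\|_1\le216\,\mathrm{opt}$. (If $\mathrm{opt}=0$, let $t\to0$.) On this event, Lemma 3.2 applies with $\beta=218\,\mathrm{opt}$.

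To implement $\mathsf{Signs}$, compute the prefix and suffix products of $Q$ along each support point. Also number the distinct prefixes and suffixes of support points by radix sort, one length at a time. For each $i$, one more radix sort groups the support points that agree outside position $i$. The total cost is $O(k(s+n))$. ∎

Trying all $X$ and $Z$ in the support, and keeping the best result, gives a *deterministic* constant-factor approximation in polynomial time.

## 4 An Algorithm with Quadratic Excess Error

Fix a product distribution $Q=\bigotimes_iq_i$. The linearization of $\bigotimes_ip_i$ at $Q$ is
$$\mathrm{Lin}(p)=Q+\sum_i(p_i-q_i)\otimes Q_{-i},$$
where each factor is placed in its own mode. The next two lemmas show that it is accurate to second order near $Q$, with constants independent of $k$.

**Lemma 4.1.** *If $(p_i)$ is $t$-near $(q_i)$ and $t\le1$, then $\|\bigotimes_ip_i-\mathrm{Lin}(p)\|_1\le4t^2$. The same bound holds for the sequence $|p|=(|p_i|)$.*

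*Proof.* Let $r_i$ be as in (1). Put $R=\bigotimes_ir_i$ and $b_i=p_i-r_i$. Then
$$\bigotimes_ip_i-\mathrm{Lin}(p)=\Big[\bigotimes_ip_i-R-\sum_ib_i\otimes R_{-i}\Big]+\sum_ib_i\otimes(R_{-i}-Q_{-i})+\big[R-\mathrm{Lin}(r)\big].$$
The first term collects the products containing at least two of the $b_i$, so its $\ell_1$ norm is at most $e^t-1-t\le t^2$. By (2), the second term has $\ell_1$ norm at most $\sqrt2\,t^2$.

The third term vanishes outside the support of $Q$. Its density with respect to $Q$ is
$$\sum_{|S|\ge2}\ \prod_{i\in S}\Big(\frac{r_i(x_i)}{q_i(x_i)}-1\Big).$$
The summands are orthogonal in $L^2(Q)$, so the squared $L^2(Q)$ norm is at most $e^{t^2}-1-t^2\le t^4$. The third term therefore has $\ell_1$ norm at most $t^2$.

Finally, $r_i\ge0$ implies $\||p_i|-r_i\|_1\le\|p_i-r_i\|_1$, so $|p|$ is also $t$-near $(q_i)$. ∎

**Lemma 4.2.** *If $P\in\mathcal R$ and $\|P-Q\|_1\le\beta$, where $0<\beta\le1/26$, then $P$ has a factorization that is $26\beta$-near $(q_i)$. If $P\in\mathcal P$, its marginals form such a factorization.*

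*Proof.* Write $P=c\,\sigma\tilde P$, where $c=\|P\|_1$, $\sigma$ is a sign tensor, and $\tilde P=\bigotimes_i\tilde p_i$ is a product distribution. Then $|c-1|\le\beta$ and $\|\sigma\tilde P-Q\|_1\le2\beta$. Consequently $\Delta(\tilde P,Q)\le\beta$.

Apply Lemma 3.1 to the pair $\tilde P,Q$ with $t=22\beta$. The failure probability is less than one, and the conditional marginals of $\tilde P$ are always the $\tilde p_i$. Hence $(\tilde p_i)$ is $22\beta$-near $(q_i)$. This proves the statement for $\mathcal P$.

In general, let $m_i=\sum_y\sigma_i(y)\tilde p_i(y)$. Summing the entries of $\sigma\tilde P$ shows that $\prod_im_i\ge1-2\beta>0$. After negating an even number of the $\sigma_i$, we may assume that every $m_i$ is positive. Then
$$\sum_i\|\sigma_i\tilde p_i-\tilde p_i\|_1=\sum_i(1-m_i)\le-\ln(1-2\beta)\le3\beta.$$
Absorbing $c$ into the first factor adds at most $\beta$ to the first sum in (1). ∎

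One obstacle remains: $\|A-\mathrm{Lin}(p)\|_1$ is a sum of $n^k$ terms. Outside the support of $A$, we therefore linearize the absolute value of the candidate instead of the candidate itself.

*Proof of Theorem 1.3, part 2.* Compute the deterministic constant-factor approximation of Section 3. Multiplication by a sign tensor is an $\ell_1$ isometry that preserves $\mathcal R$, so we may assume that this approximation is a product distribution $Q$. Let $\rho=\|A-Q\|_1$, so that $\mathrm{opt}\le\rho=O(\mathrm{opt})$.

If $\rho=0$ or $\rho>1/52$, return $Q$; its error is at most $52\rho^2$. Otherwise set $t=52\rho$, and consider the program
$$
\begin{aligned}
\text{minimize}\quad&\Phi(p)=\sum_{x\in\operatorname{supp}A}\big|A(x)-\mathrm{Lin}(p)(x)\big|+\sum_{x\notin\operatorname{supp}A}\mathrm{Lin}(|p|)(x)\\
\text{subject to}\quad&r_1,\dots,r_k\text{ are probability vectors and (1) holds.}
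\end{aligned}\tag{6}
$$
For $\mathcal P$, also require the $p_i$ to be probability vectors. For $\mathcal I$, further require them to be equal.

**Efficiency.** Up to an additive constant, the second sum in $\Phi$ equals $\sum_{i,y}w_i(y)|p_i(y)|$, where
$$w_i(y)=1-\sum_{x\in\operatorname{supp}A:\ x_i=y}Q_{-i}(x_{-i})\ \ge0.$$
Thus (6) is a convex program of polynomial size, with rational data and a bounded feasible region. The ellipsoid method solves it to additive accuracy $t^2$ in polynomial time.

**Approximation guarantee.** An optimal member of $\mathcal C$ is within $2\rho$ of $Q$, so it has a feasible factorization by Lemma 4.2. By Lemma 4.1, every feasible $p$ satisfies
$$\Big|\,\Phi(p)-\big\|A-\textstyle\bigotimes_ip_i\big\|_1\Big|\le8t^2.$$
The computed solution therefore has error at most $\mathrm{opt}+17t^2=\mathrm{opt}+O(\mathrm{opt}^2)$. ∎

## 5 An Approximation Scheme

It remains to obtain a small additive error. Fix $\eta\in(0,1/2)$. For $\omega=(\theta,j)\in\mathbb R\times\{0,1\}$ and real $a\neq0$, define
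$$a^\omega=\operatorname{sgn}(a)^j\,|a|^{1/2+\mathrm i\theta},\qquad 0^\omega=0.$$
We apply this map entrywise. It satisfies
$$\|P^\omega\|^2=\|P\|_1,\qquad \Big(\bigotimes_ip_i\Big)^{\omega}=\bigotimes_ip_i^\omega .$$
The first lemma, proved in Appendix A, recovers $\ell_1$ distance from these maps.

**Lemma 5.1.** *There is an explicit distribution $\nu$ on $O(\eta^{-2})$ values of $\omega$ such that, for all real $a$ and $b$,*
$$\Big|\,\mathbb E_{\omega\sim\nu}|a^\omega-b^\omega|^2-|a-b|\,\Big|\le2\eta\,(|a|+|b|).$$

A *unit product* is a tensor $\bigotimes_i u_i$ with $u_i\in\mathbb C^n$ and $\|u_i\|=1$. Let $\|\psi\|_{\mathrm{op}}$ be the maximum of $|\langle u,\psi\rangle|$ over unit products $u$. The next lemma is proved in Appendix B.

**Lemma 5.2.** *Let $\psi$ be a complex tensor with $\|\psi\|\le1$, given as a sum of $m$ rank-one tensors. A unit product $\phi$ with $|\langle\phi,\psi\rangle|\ge\|\psi\|_{\mathrm{op}}-\eta$ can be found deterministically in time $\mathrm{poly}(m,n)\cdot(2k)^{\mathrm{poly}(1/\eta)}$.*

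Let $D=\lceil kn/\eta\rceil$. A *grid vector* has $\ell_1$ norm one and entries in $\frac1D\mathbb Z$. A *grid tensor* is a tensor product of grid vectors. For $\mathcal P$ these vectors must be nonnegative, and for $\mathcal I$ they must also be equal. Every vector of $\ell_1$ norm one can be rounded to a grid vector within $\ell_1$ distance $n/D$, without reversing any sign. Hence every member of $\mathcal C$ with $\ell_1$ norm one is within $\eta$ of a grid tensor.

A *test* is a pair $(\omega,\phi)$, where $\phi$ is a unit product. Its *value* on a tensor $P$ is $\langle\phi,P^\omega\rangle$. The last lemma is proved in Appendix C.

**Lemma 5.3.** *Given $M$ tests and $\xi\in(0,1/2)$, one can compute in time $(2D)^{\mathrm{poly}(M,1/\xi)}$ a list of grid tensors with the following property. For every grid tensor, some member of the list agrees with it to within $\xi$ on all $M$ tests.*

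> **Algorithm 2: $\mathsf{Additive}(A,\eta)$**
>
> 1. For each $\omega$ in the support of $\nu$, set $R_\omega\leftarrow A^\omega$ and repeat:
>    - Apply Lemma 5.2 to $R_\omega$ with accuracy $\eta/2$, obtaining $\phi$.
>    - If $|\langle\phi,R_\omega\rangle|<\eta/2$, move to the next $\omega$.
>    - Otherwise record the test $(\omega,\phi)$ and set $R_\omega\leftarrow R_\omega-\langle\phi,R_\omega\rangle\phi$.
> 2. Apply Lemma 5.3 to the recorded tests, with $\xi=\eta^3$.
> 3. Return the tensor $cP$ closest to $A$ in $\ell_1$, where $P$ ranges over the list. For $\mathcal R$, let $c$ range over $\eta\mathbb Z\cap[0,2]$. For the other classes, let $c=1$.

**Lemma 5.4.** *$\mathsf{Additive}(A,\eta)$ runs in time $N^{\mathrm{poly}(1/\eta)}$ and has error at most $\mathrm{opt}+33\eta$.*

*Proof.* Initially $\|R_\omega\|^2=1$, and each update decreases this quantity by at least $\eta^2/4$. So each $\omega$ contributes at most $4/\eta^2$ tests, and $R_\omega$ is always a sum of at most $s+4/\eta^2$ rank-one tensors. There are $O(\eta^{-4})$ tests in total, which gives the running time. After step 1,
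$$A^\omega=\sum_lc_{\omega,l}\,\phi_{\omega,l}+R_\omega,\qquad|c_{\omega,l}|\le1,\qquad\|R_\omega\|_{\mathrm{op}}\le\eta, \tag{7}$$
where the sum is over the tests recorded for $\omega$.

An optimal tensor has $\ell_1$ norm at most $2$. (For $\mathcal R$, this holds because the zero tensor has error $1$.) Rounding its scale and its factors gives an allowed $c$ and a grid tensor $P$ with $\|A-cP\|_1\le\mathrm{opt}+3\eta$.

Let $P'$ be a member of the list that matches $P$ on the tests. Both $P^\omega$ and $P'^{\,\omega}$ are unit products, so (7) gives
$$\big|\langle A^\omega,P^\omega-P'^{\,\omega}\rangle\big|\le\frac4{\eta^2}\,\eta^3+2\eta=6\eta.$$
Summing Lemma 5.1 over all entries gives
$$\Big|\,\|A-cP\|_1-\Big(1+c-2\,\mathbb E_\nu\operatorname{Re}\big[c^\omega\langle A^\omega,P^\omega\rangle\big]\Big)\Big|\le6\eta,$$
and the same holds for $P'$. Since $|c^\omega|\le\sqrt2$,
$$\|A-cP'\|_1\le\|A-cP\|_1+12\eta+12\sqrt2\,\eta\le\mathrm{opt}+33\eta. \qquad\blacksquare$$

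*Proof of Theorem 1.1.* Let $C\ge1$ be the constant of Theorem 1.3. Run the algorithm of Section 4 and also $\mathsf{Additive}(A,\epsilon^2/(33C))$, and return the better result. If $\mathrm{opt}\le\epsilon/C$, the first has error at most $\mathrm{opt}+C\cdot\mathrm{opt}^2\le(1+\epsilon)\,\mathrm{opt}$. Otherwise, the second has error at most $\mathrm{opt}+\epsilon^2/C\le(1+\epsilon)\,\mathrm{opt}$. ∎

## A Technical Lemmas

*Proof of Lemma 5.1.* The claim is immediate if $ab=0$, so assume otherwise. Let $j$ be uniform on $\{0,1\}$. Independently, let $\theta$ be Cauchy with scale $1/2$, so that $\mathbb E\,e^{\mathrm i\theta u}=e^{-|u|/2}$. Then
$$\mathbb E\,a^\omega\overline{b^\omega}=\mathbf 1\{ab>0\}\sqrt{|ab|}\;e^{-|\ln|a/b||/2}=\mathbf 1\{ab>0\}\min(|a|,|b|).$$
Hence $\mathbb E|a^\omega-b^\omega|^2=|a-b|$.

To obtain $\nu$, round $\theta$ to the nearest multiple of $\eta$ if $|\theta|\le1/\eta$, and replace it by $0$ otherwise. The logarithmic mean is at least the geometric mean, so $\sqrt{|ab|}\,\big|\ln|a/b|\big|\le|a|+|b|$. Rounding therefore changes $a^\omega\overline{b^\omega}$ by at most $\frac\eta2(|a|+|b|)$. Replacement by $0$ occurs with probability at most $\eta/\pi$, and changes it by at most $2\sqrt{|ab|}\le|a|+|b|$. The expectation of $|a^\omega-b^\omega|^2$ thus changes by at most $2\eta(|a|+|b|)$. ∎

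The following lemma is needed only for the class $\mathcal I$.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_k\in\mathbb C^n$ be unit vectors, let $F(v)=\prod_i\langle\phi_i,v\rangle$, and let $\xi\in(0,1/2)$. In polynomial time one can find a subspace $W$ of dimension $\mathrm{poly}(1/\xi)$ whose orthogonal projector $\Pi$ satisfies $|F(v)-F(\Pi v)|\le\xi$ whenever $\|v\|\le1$.*

*Proof.* Let $T$ be the matrix with rows $\phi_i^*$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy $\sum_l s_l^2=k$. By the AM–GM inequality,
$$|F(v)|\le\big(\|Tv\|^2/k\big)^{k/2}.$$
Put $K=4\ln(2/\xi)$. If $s_1^2\le k-K$, then $|F|\le e^{-K/2}\le\xi$ on the unit ball, and we take $W=\{0\}$.

Otherwise $\sum_{l\ge2}s_l^2<K$. Let $W$ be spanned by the right singular vectors with $s_l>\xi/\sqrt K$. Then $\dim W\le1+K^2/\xi^2$. Let $b=\|v-\Pi v\|$. If $kb^2\le K$, then
$$|F(v)-F(\Pi v)|\le\sum_i|\langle\phi_i,v-\Pi v\rangle|\le\sqrt k\,\frac{\xi}{\sqrt K}\,b\le\xi.$$
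If $kb^2>K$, use instead
$$\frac{\|T\Pi v\|^2}k\le\frac{\|Tv\|^2}k\le\|\Pi v\|^2+\frac{\xi^2b^2}{Kk}\le1-\frac{b^2}2.$$
In this case both $|F(v)|$ and $|F(\Pi v)|$ are at most $e^{-kb^2/4}\le\xi/2$. ∎

## B Approximating the Spectral Norm

We first treat tensors that are close to rank one. The procedure $\mathsf{Sweep}$ views its input as a matrix with rows indexed by the first mode. It outputs a top left singular vector $v_1$, contracts the first mode with $v_1^*$, and repeats on the remaining modes. Rescaling the tensor at any stage does not change the directions that it outputs.

The *tangent space* at a unit product $u$ is spanned by the tensors obtained from $u$ by replacing one factor $u_l$ with a vector orthogonal to $u_l$.

**Claim B.1.** *Let $u$ be a unit product. Suppose that $z\perp u$, that $\|z\|\le\zeta\le1/100$, and that the projection of $z$ onto the tangent space at $u$ has norm at most $g$. Then $\mathsf{Sweep}(u+z)$ returns vectors proportional to $u_l+w_l$, where $w_l\perp u_l$ and*
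$$\Big(\sum_l\|w_l\|^2\Big)^{1/2}\le2g+15\zeta^2.$$

*Proof.* In the analysis we contract with the unnormalized vectors $u_l+w_l$. Write the tensor at stage $l$ as $a_lu_{\ge l}+z_l$, where $u_{\ge l}=\bigotimes_{i\ge l}u_i$ and $z_l\perp u_{\ge l}$. Splitting the rows along $u_l$ and the columns along $u_{\ge l+1}$ gives the block matrix
$$\begin{pmatrix}a_l&\beta_l\\ \gamma_l&\Gamma_l\end{pmatrix}.$$
At the last stage, the second block column is empty. Let $E_l=\|\gamma_l\|^2+\|\Gamma_l\|^2$, so that $\|z_l\|^2=\|\beta_l\|^2+E_l$. We show by induction that
$$\|z_{l+1}\|^2\le\|z_l\|^2-E_l/2,\qquad|a_{l+1}-a_l|\le3E_l. \tag{8}$$

**One stage.** If (8) holds at all earlier stages, then $\|z_l\|\le\zeta$ and $|a_l-1|\le6\zeta^2$. The top squared singular value $\Lambda$ is at least $|a_l|^2$, whereas the lower block row has norm at most $\zeta$. A top left singular vector therefore has nonzero first coordinate, and can be scaled to $(1,w_l)$. Its eigenvalue equation gives
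$$(\Lambda I-\gamma_l\gamma_l^*-\Gamma_l\Gamma_l^*)\,w_l=\bar a_l\gamma_l+\Gamma_l\beta_l^*.$$
Consequently,
$$\|w_l\|\le\frac{|a_l|\,\|\gamma_l\|+\zeta\|\Gamma_l\|}{|a_l|^2-\zeta^2}\le2\|\gamma_l\|+2\zeta\|\Gamma_l\|\le3\sqrt{E_l}. \tag{9}$$
After the contraction, $a_{l+1}=a_l+w_l^*\gamma_l$ and $z_{l+1}=\beta_l+w_l^*\Gamma_l$. Both corrections have norm at most $3E_l$. Hence
$$\|z_{l+1}\|^2\le\|z_l\|^2-E_l+6\zeta E_l+9E_l^2\le\|z_l\|^2-E_l/2.$$
This proves (8). In particular, $\sum_lE_l\le2\zeta^2$.

**The tangent part.** Let $g_l$ and $g_l'$ be the norms of the tangent parts of $z_l$ and $\beta_l$. Then $g_l^2=\|\gamma_l\|^2+g_l'^{\,2}$ and $g_{l+1}\le g_l'+3E_l$. So the quantity $\big(\sum_{i<l}\|\gamma_i\|^2+g_l^2\big)^{1/2}$ increases by at most $3E_l$ at stage $l$. It follows that $\big(\sum_l\|\gamma_l\|^2\big)^{1/2}\le g+6\zeta^2$. By (9),
$$\Big(\sum_l\|w_l\|^2\Big)^{1/2}\le2(g+6\zeta^2)+2\sqrt2\,\zeta^2\le2g+15\zeta^2. \qquad\blacksquare$$

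*Proof of Lemma 5.2.* Let $\kappa=\eta^6/10^6$. For each interval $I\subseteq[k]$, view $\psi$ as a matrix $\Psi_I$ whose rows are indexed by the modes in $I$. Let $V_I$ be spanned by its left singular vectors with singular value greater than $\kappa$. Since $\dim V_I\le\kappa^{-2}$, the unit ball of $V_I$ has an explicit $\kappa$-net of size $2^{\mathrm{poly}(1/\kappa)}$.

The algorithm tries every partition of $[k]$ into at most $3/\kappa$ intervals, and every choice of one net point for each interval. It runs $\mathsf{Sweep}$ on the chosen points and assembles the resulting $k$ vectors into a unit product. It returns the candidate $\phi$ that maximizes $|\langle\phi,\psi\rangle|$.

**Running time.** Every tensor passed to $\mathsf{Sweep}$, or produced by its contractions, is a linear combination of the $m$ given rank-one terms restricted to an interval of modes. Inner products between such terms factor over the modes. All the required singular vectors can thus be computed from Gram matrices of polynomial size. The number of candidates is $(2k)^{\mathrm{poly}(1/\eta)}$.

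**A good partition.** Choose a unit product $u$ with $a=\langle u,\psi\rangle=\|\psi\|_{\mathrm{op}}$. We may assume that $a\ge\eta$, since otherwise any output will do. Write $u_I=\bigotimes_{l\in I}u_l$. Contracting $\psi$ with $u_l^*$ for all $l\notin I$ gives
$$\psi_I=a\,u_I+z_I,\qquad z_I\perp u_I.$$
Optimality of $u$ in the single mode $l$ gives $z_{\{l\}}=0$. As this holds for every $l$, each $z_I$ is orthogonal to the tangent space at $u_I$.

The tensor $z_I\otimes u_{I^c}$ is the projection of $\psi$ onto $u_I^\perp\otimes u_{I^c}$. These subspaces are orthogonal for disjoint intervals, so $\sum_I\|z_I\|^2\le1$ over any disjoint family.

Partition $[k]$ from left to right into maximal intervals with $\|z_I\|^2\le\kappa$. This is possible because singletons always qualify. Every interval except the last violates the bound when it is extended by one position. The odd-numbered extensions are disjoint, and so are the even-numbered ones. Hence there are at most $1+2/\kappa\le3/\kappa$ intervals.

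**Recovering the intervals.** The tensor $\psi_I$ is the image of a unit vector under $\Psi_I$, so it is within $\kappa$ of the unit ball of $V_I$. Some net point $a'u_I+z'$, with $z'\perp u_I$, is therefore within $2\kappa$ of $\psi_I$. For an interval of our partition, this point satisfies $|a'|\ge\eta/2$ and $\|z'\|\le2\sqrt\kappa$, and the tangent part of $z'$ has norm at most $2\kappa$.

Divide by $a'$ and apply Claim B.1 with $\zeta=4\sqrt\kappa/\eta$ and $g=4\kappa/\eta$. This gives $\sum_{l\in I}\|w_l\|^2\le(250\kappa/\eta^2)^2$. Summing over the partition,
$$\sum_{l=1}^k\|w_l\|^2\le\frac{3\cdot250^2\,\kappa}{\eta^4}\le\eta^2.$$
After a change of phase, the resulting candidate $\phi$ satisfies
$$\langle u,\phi\rangle=\prod_l(1+\|w_l\|^2)^{-1/2}\ge1-\eta^2/2.$$
Thus $\|u-\phi\|\le\eta$, and $|\langle\phi,\psi\rangle|\ge a-\eta$. ∎

## C Missing Proof from Section 5

**Claim C.1.** *Let $S_l(p)=\langle v_l,p^{\omega_l}\rangle$ for $l\in[d]$, where $\|v_l\|\le1$, and let $\alpha\in(0,1/2)$. In time $\mathrm{poly}(D)\cdot(n/\alpha)^{O(d)}$ one can compute a list of grid vectors such that every grid vector agrees with some member to within $\alpha$ on all the $S_l$. The same holds for nonnegative grid vectors.*

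*Proof.* Assign the entries of $p$ one at a time, never exceeding total mass one. By Cauchy–Schwarz, all partial sums of each $S_l$ lie in the unit disc. Divide the disc into $O(n^2/\alpha^2)$ cells of diameter at most $\alpha/n$.

At each step, extend the retained assignments in all possible ways. Among extensions that have used the same mass and whose $d$ partial sums lie in the same cells, retain one.

Assignments with the same mass have the same possible continuations. By induction, every assignment of the first $y$ entries is therefore matched by a retained assignment of the same mass, with partial sums within $y\alpha/n$. At the end, output the retained vectors of mass one. ∎

*Proof of Lemma 5.3.* Each test has the form $(\omega,\phi_1\otimes\cdots\otimes\phi_k)$.

**The classes $\mathcal R$ and $\mathcal P$.** The value of such a test on $\bigotimes_ip_i$ is $\prod_i\langle\phi_i,p_i^\omega\rangle$, and every factor lies in the unit disc. For each mode $i$, apply Claim C.1 to the $M$ factors belonging to that mode, with $\alpha=\xi/(2k)$.

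Now choose $p_1,p_2,\dots$ in turn from these lists. After each mode, retain one choice for each tuple of cells of diameter $\alpha$ occupied by the $M$ partial products. On the unit disc, $|zw-z'w'|\le|z-z'|+|w-w'|$. Each mode thus adds at most $2\alpha$ to the error, and the total error is at most $\xi$. The number of retained choices is always $(k/\xi)^{O(M)}$.

**The class $\mathcal I$.** The value of a test on $p^{\otimes k}$ is $F(p^\omega)$, with $F$ as in Lemma A.1. Apply that lemma to each test with accuracy $\xi/3$, and let $d_0=\mathrm{poly}(1/\xi)\ge1$ bound the dimensions of the resulting subspaces. Apply Claim C.1 once, to orthonormal bases of all these subspaces, pairing each basis vector with the $\omega$ of its test. Use $\alpha=\xi/(3k\sqrt{d_0})$.

If $p'$ is a list member matching $p$, then $\|\Pi p^\omega-\Pi p'^{\,\omega}\|\le\xi/(3k)$ for each test. The function $F$ is $k$-Lipschitz on the unit ball, so
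$$|F(p^\omega)-F(p'^{\,\omega})|\le\frac\xi3+k\cdot\frac{\xi}{3k}+\frac\xi3=\xi.$$

Since $n,k\le D$, both procedures run in time $(2D)^{\mathrm{poly}(M,1/\xi)}$. ∎
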